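\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert_\infty}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Rat}{\mathscr{R}}
\newcommand{\RH}{\mathscr{RH}_\infty}
\newcommand{\wb}{\omega_{\mathrm{bw}}}
\newcommand{\Gl}{\Gamma_{\mathrm{lead}}}
\newcommand{\Ga}{\Gamma_{\mathrm{all}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Trading Right Half-Plane Limitations between Vehicles in Predecessor Following Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pates showed that heterogeneous control laws can hold the disturbance amplification in a predecessor following platoon of integrators arbitrarily close to 1. This paper examines how far that result extends to vehicles with poles and zeros in the open right half-plane. We consider rational models whose imaginary axis poles lie within the control bandwidth. For identical unstable, non-minimum phase vehicles, exponential growth is unavoidable. Differences between the vehicles can remove this obstruction. When each vehicle has one unstable pole, we find the optimal amplification of a disturbance at the head of the platoon exactly. Its logarithm is a sum of single loop costs, discounted by the variation of the unstable pole along the platoon. For a disturbance entering anywhere, we find the logarithm to within a factor of 3. For platoons built from finitely many models, with any number of unstable poles, the amplification between all pairs of vehicles can be bounded if and only if runs of vehicles sharing an unstable pole contain boundedly many non-minimum phase vehicles.
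\end{abstract}

\section*{Notation}

We write $\Rat$ for the proper real-rational functions, $\deg$ for the McMillan degree, $\Cp$ for the open right half-plane, and $\Rb=\R\cup\{\infty\}$. The functions in $\Rat$ with $\norm{F}=\sup_{s\in\Cp}\abs{F(s)}<\infty$ form the set $\RH$. Its closure in this norm is denoted by $\mathscr{A}$, and is closed under products and exponentials. A pole is called \emph{unstable} if it lies in $\Cp$, so integrators are not counted. A function is \emph{non-minimum phase} if it has a zero in $\Cp$, and minimum phase otherwise. A control law $c\in\Rat$ internally stabilises $p\in\Rat$ if each of $1$, $p$, $c$ and $pc$, divided by $1+pc$, is in $\RH$.

\section{Introduction}

In a platoon in which each vehicle follows its predecessor, a disturbance is multiplied by one complementary sensitivity function for every vehicle that it passes. With identical loops containing two integrators, the product grows exponentially \cite{SPH04}. Pates \cite{Pat24} proved that for vehicles with dynamics $s^{-m}$, suitably mistuned control laws keep the product arbitrarily close to 1 in norm, at every length and under a bandwidth constraint. He suggested that some version of this might survive right half-plane poles or zeros, possibly with a larger optimal value or a weaker bandwidth constraint \cite[Remark~1]{Pat24}. This paper takes up that question. A natural example is a platoon of balancing vehicles. The linearised cart and pendulum has a transfer function proportional to
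\begin{equation}\label{eq:cart}
\frac{s^2-z^2}{s^2(s^2-\lambda^2)},\qquad 0<z<\lambda,
\end{equation}
where the unstable pole $\lambda$ depends on the load.

For a single loop the effect of such poles and zeros is classical \cite{FL85,KT85,DFT92}. With one unstable pole $\lambda$ and one zero $z\in\Cp$, the infimal complementary sensitivity peak is $\abs{\lambda+z}/\abs{\lambda-z}$. Work on heterogeneous platoons has mostly concerned integrators instead. It includes lower bounds based on integral constraints \cite{MB10}, scalability conditions \cite{LV07}, and designs whose gains grow along the platoon \cite{KD04,QLW26}; see \cite{SSM17} for a survey. Two negative results on unstable agents are relevant here. An unstable pole rules out length independent sensitivity bounds in homogeneous symmetric bidirectional strings \cite{PY18}, and a shared unstable pole rules out internal stability under purely diffusive coupling \cite{BMZ22}. We are not aware of earlier work that finds the optimal amplification in a platoon of unstable vehicles.

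Our first theme is that vehicles with different unstable poles can trade their limitations. The Poisson integral forces each loop to amplify on average, but the average is weighted according to the pole. One vehicle can therefore attenuate at frequencies that carry little weight for it and more weight for its follower. We compute exactly what this is worth. For instance, suppose that vehicle $k$ has one unstable pole $\lambda_k$ and one zero $z_k\in\Cp$, and that the bandwidth is unconstrained. Theorem~\ref{thm:lead} then shows that the logarithm of the optimal value in Pates' problem is
\begin{equation}\label{eq:intro}
\sum_{k=1}^{\infty}\exp\left(-\sum_{i<k}\abs{\ln\frac{\lambda_{i+1}}{\lambda_i}}\right)\ln\abs{\frac{\lambda_k+z_k}{\lambda_k-z_k}}.
\end{equation}
The first term is the classical bound. The series diverges for identical vehicles, but converges when two models with different poles alternate, however small the difference. Theorem~\ref{thm:all} treats disturbances that enter at any vehicle.

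Our second theme is what such trades require. Theorem~\ref{thm:general} allows any number of unstable poles. It shows that among finitely many models, a pole shared by long runs of vehicles is the only obstruction to bounded amplification. Theorem~\ref{thm:order} finds the controller order that is needed, up to an additive constant, for periodic platoons with one unstable pole per vehicle, no imaginary axis poles except integrators, and unconstrained bandwidth.

Section~\ref{sec:prob} sets out the model. Section~\ref{sec:single} develops a design tool for one loop and settles the case of identical vehicles. Sections~\ref{sec:lead} to~\ref{sec:order} present the four theorems in turn.

\section{Problem formulation}\label{sec:prob}

Vehicle $k$ has nonzero dynamics $p_k\in\Rat$, control law $c_k\in\Rat$ and position $y_k$, where
\[
y_k=-p_kc_k\,\Delta y_k,\qquad \Delta y_k=y_k-y_{k-1}+d_k,\qquad y_0=0.
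\]
The disturbances $d_k$ then propagate according to
\[
y_n=-\sum_{i=1}^nT_i\cdots T_n\,d_i,\qquad T_k=\frac{p_kc_k}{1+p_kc_k}.
\]
Fix a bandwidth $\wb\in(0,\infty]$, where $\wb=\infty$ means that no constraint is imposed. Following \cite{Pat24}, let $\mathscr{S}_k$ be the set of control laws that internally stabilise $p_k$ and give
\begin{equation}\label{eq:bw}
\abs{T_k(j\omega)}\leq1\quad\text{for all real $\omega$ with $\abs{\omega}\geq\wb$.}
\end{equation}
We assume throughout that \emph{every imaginary axis pole of every $p_k$ has modulus less than $\wb$}. In particular any number of integrators is allowed. We study
\[
\Gl=\inf_{c_k\in\mathscr{S}_k}\,\sup_{n}\norm{T_1\cdots T_n}
\quad\text{and}\quad
\Ga=\inf_{c_k\in\mathscr{S}_k}\,\sup_{i\leq n}\norm{T_i\cdots T_n},
\]
where the infima are over sequences $c_1,c_2,\ldots$. Each control law acts on one local measurement, but may be designed with knowledge of all the models. In this notation, \cite[Theorem~1]{Pat24} states that $\Gl=1$ when every $p_k=s^{-m}$.

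Let $B_k$ be the product of the all-pass factors $(s-z)/(s+\bar z)$ over the zeros $z\in\Cp$ of $p_k$, counted with multiplicity. Let $M_k$ be the corresponding product over its unstable poles. Call $F\in\mathscr{A}$ an \emph{interpolant} of $p_k$ if $F/B_k$ and $(1-F)/M_k$ are analytic in $\Cp$. Internal stability makes $T_k$ an interpolant.

Finally, let $\mathcal{H}=\{\omega\in\R:\abs{\omega}\geq\wb\}\cup\{\infty\}$, and fix a continuous function $\chi:\Rb\to[0,1]$ that vanishes exactly on $\mathcal{H}$. We will use three standard facts.
\begin{enumerate}
\item[a)] If $E\subsetneq\Rb$ is closed and symmetric, then $1/M_k$ can be uniformly approximated on $jE$ by functions in $\RH$.
\item[b)] Every even continuous $f:\Rb\to\R$ can be uniformly approximated by functions $\re g(j\omega)$ with $g\in\RH$.
\item[c)] If $M_1,\ldots,M_\ell$ have no common zero, then $\sum_kM_ka_k=1$ for some $a_k\in\RH$.
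\end{enumerate}
In the variable $(s-1)/(s+1)$, a) is Runge's theorem for a proper closed subset of the unit circle, and b) is approximation by cosine polynomials \cite{Rud87}. Fact c) is the B\'ezout identity in $\RH$ \cite{Vid85}.

\section{Results}

\subsection{Single loops and identical vehicles}\label{sec:single}

We first show that it is enough to design interpolants. The proof uses the notch and roll-off approximations familiar from model matching \cite{Vid85,DFT92}.

\begin{lemma}\label{lem:real}
Let $p\in\Rat$ be nonzero with $\deg p\leq\nu$. Let $\phi:\Rb\to(0,\infty)$ be continuous, with $\phi(\omega)>1$ whenever $j\omega$ is a pole of $p$. Suppose that an interpolant $F$ of $p$ satisfies $\abs{F(j\omega)}<\phi(\omega)$ on $\Rb$. Then there is an internally stabilising $c$ for which $T=pc/(1+pc)$ satisfies $\abs{T(j\omega)}<\phi(\omega)$ on $\Rb$. If $F$ is rational, then $c$ can be chosen with $\deg c-\deg F$ bounded above in terms of $\nu$ alone.
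\end{lemma}

\begin{proof}
Let $\mathcal{P}$ be the set of imaginary axis poles of $p$, and $\mathcal{Z}$ the set of its imaginary axis zeros together with $\infty$. For $\eta>0$ and $\zeta\in j\R$ define
\[
K_{\zeta,\eta}=\frac{\eta}{s-\zeta+\eta},\qquad
K_{\infty,\eta}=\frac{\eta s}{1+\eta s},\qquad
J_\eta=\prod_{\zeta\in\mathcal{P}\cup\mathcal{Z}}(1-K_{\zeta,\eta}).
\]
On the closed right half-plane, $K_{\zeta,\eta}$ and $1-K_{\zeta,\eta}$ have modulus at most 1. Also $K_{\zeta,\eta}(\zeta)=1$, and $K_{\zeta,\eta}\to0$ as $\eta\to0$, uniformly outside any neighbourhood of $\zeta$. Hence $J_\eta\in\RH$ has norm at most 1, vanishes on $\mathcal{P}\cup\mathcal{Z}$, and tends to 1 uniformly outside any neighbourhood of that set.

\textit{Part I: Values on the imaginary axis.} Choose $\sigma>0$ such that $\abs{F}\leq\phi-2\sigma$ on the imaginary axis and $\phi>1+\sigma$ at the frequencies of $\mathcal{P}$. For $\eta<\sigma$ take $F_\eta\in\RH$ with $\norm{F_\eta-F}\leq\eta$, using $F_\eta=F$ if $F$ is rational. Put
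\[
G_\eta=F_\eta J_\eta+\sum_{\zeta\in\mathcal{P}}K_{\zeta,\tau}\in\RH.
\]
We have $\abs{F_\eta J_\eta}\leq\phi-\sigma$ on the whole axis, and $\abs{F_\eta J_\eta}+1\leq\phi-\sigma$ on small disjoint neighbourhoods of the points of $\mathcal{P}$. So $\tau=\tau(\eta)\leq\eta$ can be chosen to make $\abs{G_\eta}\leq\phi-\sigma/2$ on the axis.

Consider the conditions that a function be an interpolant, equal 1 on $\mathcal{P}$, and equal 0 on $\mathcal{Z}$. These prescribe at most $2\nu+1$ values and derivatives. As $\eta\to0$, $G_\eta$ tends to $F$ locally uniformly in $\Cp$, to 1 on $\mathcal{P}$, and to 0 on $\mathcal{Z}$. Its errors in these conditions therefore tend to zero. By Hermite interpolation they can be removed by adding a real polynomial in $1/(s+1)$, of degree at most $2\nu$, whose coefficients tend to zero. For small $\eta$ this gives a $G\in\RH$ that meets all the conditions and has $\abs{G}<\phi$ on the axis.

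\textit{Part II: Multiplicities.} Let $T^0$ be the complementary sensitivity function of a strictly proper stabilising control law of degree at most $\nu$, such as an observer based one. Since $G-T^0$ vanishes on $\mathcal{P}\cup\mathcal{Z}$, the function
\[
T=T^0+J_\mu^{\nu+1}(G-T^0)
\]
tends uniformly to $G$ as $\mu\to0$. Fix $\mu$ so that $\abs{T}<\phi$ on the axis. Now $T-T^0$ vanishes at every pole and zero of $p$ in the closed right half-plane, including $\infty$, to at least its multiplicity. Hence $T/p$ and $p(1-T)$ are in $\RH$, and $T(\infty)=0$. It follows that $c=T/(p(1-T))$ is proper, internally stabilises $p$, and has complementary sensitivity function $T$.

If $F$ is rational, then $T=UF+V$, where the degrees of $U$ and $V$ are bounded in terms of $\nu$. Since $\deg c\leq\deg T+\nu$, the last claim follows.
\end{proof}

\begin{lemma}\label{lem:one}
If $p_k$ has no unstable pole, or is minimum phase, then for every $\varepsilon>0$ there is a $c_k\in\mathscr{S}_k$ with $\norm{T_k}\leq e^\varepsilon$.
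\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:real} with $\phi=e^{\varepsilon\chi}$. If there is no unstable pole, take $F=0$. If $p_k$ is minimum phase, use a) to find $g\in\RH$ such that $\re(M_kg)(j\omega)>0$ on $\mathcal{H}$, and hence on an open neighbourhood of $\mathcal{H}$. Outside this neighbourhood $\chi$ is bounded away from zero. So for small $t>0$ the interpolant $F=\exp(-tM_kg)$ satisfies $\abs{F}<\phi$ on $\Rb$.
\end{proof}

Applying Lemma~\ref{lem:one} to vehicle $k$ with $\varepsilon2^{-k}$ shows that $\Ga\leq1$ whenever no vehicle has both an unstable pole and a zero in $\Cp$. On the other hand, suppose that $\lambda$ is an unstable pole of each of $p_i,\ldots,p_n$. Applying the maximum modulus principle to $\prod_kT_k/B_k$ gives
\begin{equation}\label{eq:common}
\norm{T_i\cdots T_n}\geq\prod_{k=i}^n\abs{B_k(\lambda)}^{-1}.
\end{equation}
For identical vehicles there is thus no middle ground. Either $\Gl\leq1$, or the amplification grows exponentially for every choice of control laws.

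Vehicles that differ behave quite differently. Consider
\begin{equation}\label{eq:example}
p_k=\frac{s-3}{(s+3)(s-\lambda_k)},\qquad \lambda_k\in\{1,9\}.
\end{equation}
By \eqref{eq:common}, $n$ vehicles of either type amplify by at least $2^n$. Now let the types alternate, starting with $\lambda_1=1$, and use the stabilising control laws that give
\[
T_1=T_3=\cdots=\frac{8(3-s)}{(s+3)(s+1)^2},\qquad
T_2=T_4=\cdots=\frac{160(s-3)(s+1)^2}{(s+3)(s+11)^3}.
\]
Then $\norm{T_1}=8$, $\norm{T_2}<6$ and $\norm{T_1T_2}=1280/1331<1$. So every product $T_i\cdots T_n$ has norm at most 8. We next determine the limits of this effect.

\subsection{Disturbances at the head of the platoon}\label{sec:lead}

In this subsection and the next, each $p_k$ has exactly one unstable pole $\lambda_k$, counted with multiplicity. This pole is necessarily real. The zeros are arbitrary. Define
\[
b_k=-\ln\abs{B_k(\lambda_k)},\quad
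\alpha_k=\arctan\frac{\wb}{\lambda_k},\quad
\beta_k=\frac{\pi b_k}{2\alpha_k},\quad
w_k(\omega)=\frac{\lambda_k}{\alpha_k(\lambda_k^2+\omega^2)}.
\]
Then $\beta_k\geq0$, and $w_k$ is a probability density on $\Omega=(0,\wb)$. We write $\ip{v}{w}=\int_\Omega vw\,\mathrm{d}\omega$, and call $v$ integrable if $\int_\Omega\abs{v}(1+\omega^2)^{-1}\mathrm{d}\omega<\infty$.

The Poisson integral constraint \cite{FL85} states that every internally stabilising control law satisfies
\[
\frac1\pi\int_{\R}\ln\abs{T_k(j\omega)}\frac{\lambda_k}{\lambda_k^2+\omega^2}\,\mathrm{d}\omega\geq b_k.
\]
Together with \eqref{eq:bw}, this gives
\begin{equation}\label{eq:poisson}
\ip{\ln\abs{T_k}}{w_k}\geq\beta_k.
\end{equation}
The next lemma shows that nothing else restricts the design, so that both of our problems become linear programs.

\begin{lemma}\label{lem:lp}
Suppose that each $p_k$ has exactly one unstable pole. Then $\ln\Gl$ is the infimum of those $L\geq0$ for which there are integrable functions $v_1,v_2,\ldots$ on $\Omega$ satisfying, with $v_0=0$,
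\begin{equation}\label{eq:lp}
v_k\leq L\quad\text{and}\quad\ip{v_k-v_{k-1}}{w_k}\geq\beta_k\qquad\text{for all $k\geq1$.}
\end{equation}
The same holds for $\ln\Ga$ with the additional constraints $v_k\geq0$. The infimum of the empty set is taken to be $\infty$.
\end{lemma}

\begin{proof}
\textit{Part I: From control laws to functions.} Suppose that $\norm{T_1\cdots T_n}\leq e^L$ for all $n$. Then $L\geq0$ because $T_1(\lambda_1)=1$, and by \eqref{eq:poisson} the functions $v_k=\ln\abs{T_1\cdots T_k}$ satisfy \eqref{eq:lp}. If $\norm{T_i\cdots T_n}\leq e^L$ for all $i\leq n$, take instead
\[
v_k=\max\Big\{0,\;\max_{i\leq k}\ln\abs{T_i\cdots T_k}\Big\}.
\]
Then $0\leq v_k\leq L$ and $v_k\geq v_{k-1}+\ln\abs{T_k}$, so \eqref{eq:lp} holds again.

\textit{Part II: From functions to control laws.} Let \eqref{eq:lp} hold and let $\varepsilon>0$. Add $\varepsilon(1-2^{-k})$ to $v_k$. Now $v_k\leq L+\varepsilon$, and the $k$th integral inequality holds with slack $\varepsilon2^{-k}$.

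For each $k\geq1$, remove from $\Omega$ the frequencies of the imaginary axis poles of $p_k$ and $p_{k+1}$. The continuous functions with compact support in the remaining open set are dense among the integrable functions. Replace $v_k$ by such a function, changing $\ip{v_k}{w_k}$ and $\ip{v_k}{w_{k+1}}$ by less than $\varepsilon2^{-k-2}$. By truncation we can retain $v_k\leq L+\varepsilon$, and also $v_k\geq0$ if this held before. All the integral inequalities remain strict.

Extend each $v_k$ to an even function on $\Rb$ that vanishes at 0 and on $\mathcal{H}$. Then $f_k=v_k-v_{k-1}$ is continuous, vanishes on $\mathcal{H}$ and at the frequencies of the imaginary axis poles of $p_k$, and satisfies
\[
\frac1\pi\int_\R f_k(\omega)\frac{\lambda_k}{\lambda_k^2+\omega^2}\,\mathrm{d}\omega>b_k.
\]
By b) and the Poisson formula, there is a $g\in\RH$ with $\re g(j\omega)<f_k(\omega)$ on $\Rb$ and $g(\lambda_k)>b_k$. The function
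\[
F(s)=\frac{B_k(s)}{B_k(\lambda_k)}\,e^{g(s)-g(\lambda_k)}
\]
is then an interpolant of $p_k$ with $\abs{F}<e^{f_k}$ on the axis. Apply Lemma~\ref{lem:real} with $\phi=\exp(f_k+\varepsilon2^{-k}\chi)$. Since $\phi=1$ on $\mathcal{H}$, the resulting control law is in $\mathscr{S}_k$. Summing over $k$ gives
\[
\ln\abs{(T_i\cdots T_n)(j\omega)}\leq v_n(\omega)-v_{i-1}(\omega)+\varepsilon.
\]
This is at most $L+2\varepsilon$ for $i=1$, and for every $i$ if the $v_k$ are nonnegative.
\end{proof}

The best rate at which vehicle $k$ can trade with its follower is
\[
\rho_k=\sup_{\omega\in\Omega}\frac{w_{k+1}(\omega)}{w_k(\omega)}
=\frac{\alpha_k}{\alpha_{k+1}}\max\left\{\frac{\lambda_k}{\lambda_{k+1}},\;
\frac{\lambda_{k+1}(\lambda_k^2+\wb^2)}{\lambda_k(\lambda_{k+1}^2+\wb^2)}\right\}.
\]
The second expression holds because the ratio is monotone in $\omega$. Since both densities have unit mass, $\rho_k\geq1$, with equality exactly when $\lambda_{k+1}=\lambda_k$. If $\wb=\infty$, then $\beta_k=b_k$ and $\ln\rho_k=\abs{\ln(\lambda_{k+1}/\lambda_k)}$, so the following theorem contains \eqref{eq:intro}.

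\begin{theorem}\label{thm:lead}
If each $p_k$ has exactly one unstable pole, then
\begin{equation}\label{eq:lead}
\ln\Gl=\sum_{k=1}^\infty\frac{\beta_k}{\rho_1\rho_2\cdots\rho_{k-1}}.
\end{equation}
In particular, $\Gl$ is finite if and only if the series converges.
\end{theorem}

\begin{proof}
Write $R_k=\rho_1\cdots\rho_{k-1}$, with $R_1=1$, and let $\Sigma$ be the sum of the series.

\textit{Part I: The lower bound.} Let \eqref{eq:lp} hold, and put $x_k=\ip{L-v_k}{w_k}\geq0$. Then $x_1\leq L-\beta_1$. Since $L-v_k\geq0$ and $w_{k+1}\leq\rho_kw_k$,
\[
x_{k+1}\leq\ip{L-v_k}{w_{k+1}}-\beta_{k+1}\leq\rho_kx_k-\beta_{k+1}.
\]
(For $\wb=\infty$ the second step is Harnack's inequality.) Dividing by $R_{k+1}$ and summing gives
\[
0\leq\frac{x_n}{R_n}\leq L-\sum_{k=1}^n\frac{\beta_k}{R_k}
\]
for every $n$. Hence $L\geq\Sigma$.

\textit{Part II: The upper bound.} Suppose that $\Sigma<\infty$ and let $\varepsilon>0$. Put $\tilde\rho_k=\rho_k\exp(-\varepsilon2^{-k})$ and $\tilde R_k=\tilde\rho_1\cdots\tilde\rho_{k-1}$, and define
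\[
L=\sum_{i=1}^\infty\frac{\beta_i}{\tilde R_i}\leq e^\varepsilon\Sigma,\qquad
x_k=\tilde R_k\sum_{i>k}\frac{\beta_i}{\tilde R_i}\geq0.
\]
Then $x_1=L-\beta_1$ and $x_{k+1}=\tilde\rho_kx_k-\beta_{k+1}$. The set $E_k\subset\Omega$ on which $w_{k+1}>\tilde\rho_kw_k$ is open and nonempty. Using its indicator function, set
\[
v_k=L-x_k\frac{\one_{E_k}}{\ip{\one_{E_k}}{w_k}}\leq L.
\]
We have $\ip{v_k}{w_k}=L-x_k$ and $\ip{v_k}{w_{k+1}}\leq L-\tilde\rho_kx_k$. Therefore $\ip{v_1}{w_1}=\beta_1$ and
\[
\ip{v_{k+1}-v_k}{w_{k+1}}\geq\tilde\rho_kx_k-x_{k+1}=\beta_{k+1}.
\]
So \eqref{eq:lp} holds. Letting $\varepsilon\to0$ and applying Lemma~\ref{lem:lp} completes the proof.
\end{proof}

The same proof shows that for a platoon of $N$ vehicles, the infimum of $\max_{n\leq N}\ln\norm{T_1\cdots T_n}$ is the $N$th partial sum of \eqref{eq:lead}.

\begin{remark}\label{rem:threshold}
The differences between the vehicles may even die out. Take $\wb=\infty$ and the models \eqref{eq:cart}, with a fixed $z$ and poles $\lambda_k=\lambda\exp((-1)^k\gamma/k)>z$, where $\gamma\geq0$. Then $\ln R_k=2\gamma\ln k+O(1)$, and $b_k$ has a positive limit. So $\Gl$ is finite exactly when $\gamma>1/2$. The ordering of the vehicles also matters. If the poles lie in a compact subset of $(z,\infty)$ and are sorted monotonically, then $R_k$ is bounded, and the optimal amplification grows exponentially in $N$.
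\end{remark}

\begin{remark}\label{rem:random}
Random variation is enough. Suppose that the $\lambda_k$ are independent, identically distributed and not almost surely constant, and that the $\beta_k$ are bounded. Then $\ln\rho_1,\ln\rho_3,\ldots$ are independent, identically distributed, nonnegative and not almost surely zero. By the law of large numbers $R_k$ grows at least exponentially, so $\Gl<\infty$ almost surely.
\end{remark}

\subsection{Disturbances anywhere in the platoon}\label{sec:all}

The designs above build up a reserve of attenuation, measured by $x_k$, and spend it further down the platoon. A disturbance that enters midway does not benefit from this reserve. The relevant measure of heterogeneity is now the total variation distance
\[
\delta_k=\frac12\int_\Omega\abs{w_{k+1}-w_k}\,\mathrm{d}\omega.
\]
If $\wb=\infty$, the two densities cross at $\sqrt{\lambda_k\lambda_{k+1}}$, and integration gives
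\[
\delta_k=\frac2\pi\arcsin\frac{\abs{\lambda_{k+1}-\lambda_k}}{\lambda_{k+1}+\lambda_k}.
\]
The next theorem shows that every stretch of the platoon must contain enough variation to cover its own costs, and that this is sufficient.

\begin{theorem}\label{thm:all}
Suppose that each $p_k$ has exactly one unstable pole, and let
\[
\kappa=\sup_{i\leq n}\frac{\beta_i+\cdots+\beta_n}{1+\delta_i+\cdots+\delta_{n-1}}\in[0,\infty].
\]
Then $\kappa\leq\ln\Ga\leq3\kappa$.
\end{theorem}

\begin{proof}
Let \eqref{eq:lp} hold with $0\leq v_k\leq L$. Summing the inequalities from $i$ to $n$ gives
\[
\sum_{k=i}^n\beta_k\leq\ip{v_n}{w_n}-\ip{v_{i-1}}{w_i}+\sum_{k=i}^{n-1}\ip{v_k}{w_k-w_{k+1}}\leq L\Big(1+\sum_{k=i}^{n-1}\delta_k\Big).
\]
Hence $\ln\Ga\geq\kappa$ by Lemma~\ref{lem:lp}.

Now suppose that $\kappa<\infty$, and define
\[
q_n=\max_{i\leq n}\Big(\sum_{k=i}^n\beta_k-\kappa\sum_{k=i}^{n-1}\delta_k\Big).
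\]
Then $\beta_n\leq q_n\leq\kappa$ and $q_{n+1}\geq q_n+\beta_{n+1}-\kappa\delta_n$. Let $E_k\subset\Omega$ be the set on which $w_{k+1}>w_k$, so that $\ip{\one_{E_k}}{w_{k+1}-w_k}=\delta_k$. Put
\[
v_k=\kappa+q_k-\kappa\big(\one_{E_k}-\ip{\one_{E_k}}{w_k}\big).
\]
These functions take values in $[0,3\kappa]$, and
\[
\ip{v_k}{w_k}=\kappa+q_k,\qquad\ip{v_k}{w_{k+1}}=\kappa+q_k-\kappa\delta_k.
\]
Thus $\ip{v_1}{w_1}\geq\beta_1$ and $\ip{v_{k+1}-v_k}{w_{k+1}}=q_{k+1}-q_k+\kappa\delta_k\geq\beta_{k+1}$. Lemma~\ref{lem:lp} now gives $\ln\Ga\leq3\kappa$.
\end{proof}

\begin{remark}
The lower bound can be exact. Let $\wb=\infty$, and let two different poles alternate with a common value $b_k=b$. Then $\delta_k=\delta$ is constant and $\kappa=b/\delta$. The functions $v_k=\kappa(1-\one_{E_k})$ satisfy $\ip{v_k}{w_k}=\kappa(1+\delta)/2$ and $\ip{v_k}{w_{k+1}}=\kappa(1-\delta)/2$, so $\Ga=e^{b/\delta}$. For the alternating platoon \eqref{eq:example} we obtain
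\[
\Gl=2^{9/8}\approx2.18,\qquad\Ga=2^{\pi/(2\arcsin(4/5))}\approx3.24.
\]
The two measures can also be far apart. The first platoon in Remark~\ref{rem:threshold} has $\delta_k\to0$, and so $\Ga=\infty$ for every $\gamma$.
\end{remark}

\begin{remark}
A bandwidth constraint that demands attenuation only changes the costs. Let $r:\Rb\to(0,1]$ be even and continuous with $r=1$ outside $\mathcal{H}$, and replace the bound 1 in \eqref{eq:bw} by $r(\omega)$. Theorems~\ref{thm:lead} and~\ref{thm:all} then hold with $b_k$ increased by
\[
\frac1\pi\int_\R\ln\frac{1}{r(\omega)}\,\frac{\lambda_k}{\lambda_k^2+\omega^2}\,\mathrm{d}\omega.
\]
Indeed \eqref{eq:poisson} holds with the new $\beta_k$, and in the proof of Lemma~\ref{lem:lp} one uses $f_k+\ln r$ in place of $f_k$. If $r$ is not identically 1, then even identical minimum phase vehicles with one unstable pole have $\Gl=\infty$.
\end{remark}

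\subsection{Several unstable poles}\label{sec:general}

We now allow any number of unstable poles, which may be complex or repeated. A single integral no longer describes what each loop can achieve, and we use the B\'ezout identity to arrange the trade instead.

\begin{lemma}\label{lem:block}
Given $p_1,\ldots,p_\ell$, let $E$ be the union of $\mathcal{H}$ and the frequencies of all their imaginary axis poles.
\begin{enumerate}
\item[i)] If no unstable pole is common to all of $p_1,\ldots,p_\ell$, then they have interpolants satisfying
\begin{equation}\label{eq:block}
\norm{F_1\cdots F_\ell}<1,\qquad\abs{F_k(j\omega)}<1\quad\text{for all $k$ and all $\omega\in E$.}
\end{equation}
\item[ii)] Given interpolants satisfying \eqref{eq:block}, there is a $C\geq1$ such that for every $\varepsilon\in(0,1]$ there are $c_k\in\mathscr{S}_k$ with $\norm{T_k}\leq C$ and $\norm{T_1\cdots T_\ell}\leq e^\varepsilon$. If the $F_k$ are rational, the degree bound of Lemma~\ref{lem:real} applies to each $c_k$.
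\end{enumerate}
\end{lemma}

\begin{proof}
For i), use c) to write $\sum_kM_ka_k^0=1$. By a), choose $g_k\in\RH$ with $\abs{M_kg_k-1/\ell}\leq\eta$ on $jE$, and put
\[
a_k=g_k+a_k^0\Big(1-\sum_{i=1}^\ell M_ig_i\Big).
\]
Then $\sum_kM_ka_k=1$, and for small $\eta$ we have $\re(M_ka_k)\geq1/(2\ell)$ on $jE$. Let $T_k^0$ be the complementary sensitivity function of any control law that internally stabilises $p_k$. For $t>0$,
\[
F_k=T_k^0\exp(-tM_ka_k)
\]
is an interpolant of $p_k$. On $jE$ we have $\abs{F_k}\leq e^{-t/(2\ell)}\norm{T_k^0}$. Also $F_1\cdots F_\ell=e^{-t}T_1^0\cdots T_\ell^0$. So \eqref{eq:block} holds for large $t$.

For ii), put $\psi_k(\omega)=\abs{F_k(j\omega)}+\sigma$, with $\sigma>0$ so small that $\psi_1\cdots\psi_\ell<1$ on $\Rb$ and every $\psi_k<1$ on $E$. Let $U\supset E$ be the open set on which every $\psi_k<1$. Choose a continuous $\theta:\Rb\to[0,1]$ that equals 0 on $E$ and 1 outside $U$, and define
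\[
\phi_k=\psi_k^{\theta}\,e^{\varepsilon\chi/\ell}.
\]
Then $\phi_k\geq\psi_k>\abs{F_k}$. Moreover $\phi_k=1$ on $\mathcal{H}$, $\phi_k>1$ at the frequencies of the imaginary axis poles, and $\phi_1\cdots\phi_\ell\leq e^\varepsilon$. Lemma~\ref{lem:real} supplies the control laws, with $C=e\max\{1,\max_{k,\omega}\psi_k(\omega)\}$.
\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $p_1,p_2,\ldots$ are drawn from a finite set of models. Then $\Ga<\infty$ if and only if there is an integer $m$ such that every run of consecutive vehicles with a common unstable pole contains at most $m$ non-minimum phase vehicles.
\end{theorem}

\begin{proof}
In \eqref{eq:common} every factor is at least 1. Those of non-minimum phase vehicles exceed 1 and take finitely many values. The condition is therefore necessary.

For sufficiency, divide the platoon into consecutive blocks. Start at the first vehicle, and end each block as soon as its vehicles have no common unstable pole. Each finite block contains at most $m+1$ non-minimum phase vehicles. If some block never ends, it contains at most $m$.

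Mark every non-minimum phase vehicle. In each finite block, also mark one vehicle of each model that occurs there. A block then has at most $\ell_0$ marked vehicles, where $\ell_0$ is $m+1$ plus the number of models. The marked vehicles of a finite block have no common unstable pole, so Lemma~\ref{lem:block} applies to them. Only finitely many lists of marked models can occur, so one constant $C$ serves for all the finite blocks. Use $\varepsilon=2^{-q}$ in the $q$th block.

If there is an infinite block, give its marked vehicles any control laws in $\mathscr{S}_k$, and enlarge $C$ to bound their $\norm{T_k}$. Such control laws exist by Lemma~\ref{lem:block}, applied to the pair $p_k$, $1/(s+1)$. Finally, use Lemma~\ref{lem:one} to obtain $\norm{T_k}\leq\exp(2^{-k})$ for every unmarked vehicle $k$.

Now consider any product $T_i\cdots T_n$. Its unmarked vehicles contribute a factor of at most $e$ to the norm, as do the marked vehicles of all the blocks that it contains completely. It meets at most two other blocks. Hence $\norm{T_i\cdots T_n}\leq e^2C^{2\ell_0}$.
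\end{proof}

\begin{remark}
For a periodic platoon, both $\Gl$ and $\Ga$ are therefore finite, unless all the vehicles share an unstable pole and at least one is non-minimum phase. In that case \eqref{eq:common} forces exponential growth. More is true if there is no common unstable pole and there are no imaginary axis poles. We may then take $\phi_k=\psi_k$ in Lemma~\ref{lem:block} and repeat the control laws periodically. The norms $\norm{T_i\cdots T_n}$ decay geometrically in $n-i$. Summing over diagonals shows that the whole transfer matrix from $d$ to $y$ has H-infinity norm bounded independently of the platoon length.
\end{remark}

\subsection{Controller order}\label{sec:order}

An arbitrarily small difference between two poles changes exponential growth into boundedness, so it is natural to ask what is paid for this. Theorem~\ref{thm:all} shows that the bound becomes large. The control laws must also have high order. We can identify this order up to a constant that does not depend on the locations of the poles and zeros.

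\begin{theorem}\label{thm:order}
Let $\wb=\infty$, and let $p_1,p_2,\ldots$ have period $\ell$. Suppose that each $p_k$ has degree at most $\nu$, exactly one unstable pole $\lambda_k$, and no imaginary axis poles except at the origin. Suppose that the $\lambda_k$ are not all equal, and define
\[
D=\min_{\lambda>0}\sum_{k=1}^\ell\abs{\ln\frac{\lambda_k}{\lambda}},\qquad
h^*=\frac{b_1+\cdots+b_\ell}{D}.
\]
\begin{enumerate}
\item[i)] If the $c_k$ are internally stabilising, not necessarily periodic, and $\sup_k\deg c_k<h^*-\nu$, then $\norm{T_1\cdots T_n}$ grows at least exponentially in $n$.
\item[ii)] There are internally stabilising $c_k$ with $\sup_{i\leq n}\norm{T_i\cdots T_n}<\infty$ and $\sup_k\deg c_k\leq h^*+C_\nu$, where $C_\nu$ depends only on $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
For i), let $h=\nu+\sup_k\deg c_k<h^*$, so that $\deg T_k\leq h$. Let $O_k$ be $T_k$ divided by the all-pass factors of all its zeros in $\Cp$. Then $\abs{O_k}=\abs{T_k}$ on the imaginary axis, and $\abs{O_k(\lambda_k)}\geq e^{b_k}$. The numerator and denominator of $O_k$ each have at most $h$ factors $s+a$, all with $\re a\geq0$. For such a factor and $x>0$,
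\[
\frac{\mathrm{d}\ln\abs{x+a}}{\mathrm{d}\ln x}=\re\frac{x}{x+a}\in[0,1].
\]
So $\ln\abs{O_k(x)}$ is Lipschitz in $\ln x$ with constant $h$. Taking $\lambda$ to be a minimiser in the definition of $D$,
\[
\ln\norm{T_1\cdots T_n}\geq\sum_{k=1}^n\ln\abs{O_k(\lambda)}\geq\sum_{k=1}^n\left(b_k-h\abs{\ln\frac{\lambda_k}{\lambda}}\right).
\]
Each period adds $(h^*-h)D>0$ to the last sum.

For ii), consider one period. Set $\sigma_k=1$ for the $\lfloor\ell/2\rfloor$ largest poles, $\sigma_k=-1$ for the $\lfloor\ell/2\rfloor$ smallest, and $\sigma_k=0$ for any remaining one. The minimum defining $D$ is attained at a median, so
\[
\sum_{k=1}^\ell\sigma_k=0,\qquad\sum_{k=1}^\ell\sigma_k\ln\lambda_k=D.
\]
With $h=\lfloor h^*\rfloor+1$, define
\[
G_k=B_k\,\frac{s}{(s+\eta)(1+\eta s)}\left(\frac{s+\eta}{1+\eta s}\right)^{h\sigma_k},\qquad F_k=\frac{G_k}{G_k(\lambda_k)}.
\]
Each $F_k$ is a rational interpolant of degree at most $h+\nu+2$ that vanishes at $0$ and $\infty$. The last factors of the $G_k$ cancel in their product, and the other factors have norm at most 1. Hence
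\[
\norm{F_1\cdots F_\ell}\leq\prod_{k=1}^\ell\abs{G_k(\lambda_k)}^{-1}\longrightarrow e^{(h^*-h)D}<1\quad\text{as $\eta\to0$.}
\]
So \eqref{eq:block} holds for small $\eta$. Apply Lemma~\ref{lem:block}~ii) to the $q$th period with $\varepsilon=2^{-q}$. The resulting control laws obey the stated degree bound, and every product $T_i\cdots T_n$ has norm at most $eC^{2\ell}$.
\end{proof}

\section{Conclusions}

In the predecessor following architecture, heterogeneous control laws cannot prevent exponential amplification among identical unstable, non-minimum phase vehicles. Sufficient variation in the unstable poles allows them to do so. With one unstable pole per vehicle, the optimal amplification from the head of the platoon is given exactly by \eqref{eq:lead}. With several unstable poles and finitely many models, we characterised when the amplification between all pairs of vehicles can be bounded, but its optimal value remains open. As in \cite{Pat24}, these results describe limits of performance. They do not bound control effort or the response to load disturbances, and near-optimal designs may be far from practical.

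\end{document}
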